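# Why Are Effective Attacks on Graph Neural Networks Heterophilous? A Short Proof by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Jin, Loveland, Schaub and Koutra (KDD 2022) proved two facts about a two-layer linear graph neural network (GNN) on a homophilous graph: a unit structural perturbation harms its target only if it increases heterophily, and direct perturbations harm it more than indirect ones. We give a short proof of this theorem that never computes the trained weights. Averaging the training equations over the classes shows that a perturbation moves just one class score of the target, up to an irrelevant common shift. The direct move is a sum of two positive terms, and an indirect move is one of those terms. The argument applies to arbitrary class-dependent features and to any positive perturbation weight. It also yields the companion results on heterophilous graphs and ego-weights.

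## 1 Introduction

A few edge changes can alter the prediction that a GNN makes at a node [10]. In experiments, successful attacks tend to connect dissimilar nodes [6], and they work best when they touch the target itself [10].

Zhu et al. [8, Thm. 1] explained both observations in a stylized model. To our knowledge, theirs is the only earlier proof of that theorem. It finds the trained weights with the Sherman–Morrison formula and multiplies them into the perturbed features in four cases. It then solves systems of inequalities in the degrees, the homophily ratio and the number of classes.

We show that these computations can be avoided. Our contributions are:

- **Short Proof:** We prove both statements of the theorem by averaging once over neighbors and once over classes (§3.1, App. A.1). The proof uses no matrix inverse, no system of inequalities and no outside result.
- **Wider Scope:** The same argument permits more general features and perturbations. It gives the other two theorems of [8] in a few lines each (§3.1, §3.2).
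- **Explicit Conventions:** As in the proof in [8], training fits the labels exactly and perturbations leave the degree normalization fixed. We check that our model contains the original one, and show that the theorem would be false if the normalization were recomputed (App. A.2).

## 2 Notation and Preliminaries

Let $\mathcal G$ be a simple graph with adjacency matrix $\mathbf A$ and degree matrix $\mathbf D$. A node $w$ has neighbors $N(w)$, degree $d_w$, and a label $y_w$ from one of $k\ge2$ classes. Its features form the row $\mathbf x_w$ of a matrix $\mathbf X$. We write
$$\mathbf e_w=\mathrm{onehot}(y_w),\qquad \mathbf P=(\mathbf D+\mathbf I)^{-1}(\mathbf A+\mathbf I).$$
The matrix $\mathbf P$, called $\bar{\mathbf A}_{\mathrm s}$ in [8], averages over a node and its neighbors.

**Linear GNN and attack loss.** The first-layer representation of $w$ is $\mathbf r_w=(\mathbf{PX})_w$. Its vector of class scores is $\mathbf z_w=(\mathbf P^2\mathbf X)_w\mathbf W$. The attack loss at a target $v$ is the negative margin
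$$\mathcal L_{\mathrm{atk}}=\max_{y\ne y_v}\mathbf z_{v,y}-\mathbf z_{v,y_v}.$$
We write $\mathbf a\equiv\mathbf b$ if $\mathbf a-\mathbf b$ is a multiple of the all-ones row $\mathbf 1$. Equivalent score vectors have the same loss.

**Training.** In [8], training means reproducing the one-hot labels of the training nodes. We need this only up to a common shift, and call $\mathbf W$ *trained* if $\mathbf z_t\equiv\mathbf e_t$ for every training node $t$. Attacks occur after training, so $\mathbf W$ stays fixed.

**Unit perturbations.** A perturbation adds ($\delta=1$) or removes ($\delta=-1$) a connection of weight $\omega>0$ between the target $v$ and a *gambit* node $u\neq v$ of degree $d_a$.

**Definition 1 (Direct and indirect perturbations).**

- A *direct* perturbation adds $\delta\omega$ to $\mathbf P_{vu}$ in both layers.
- An *indirect perturbation of type I* adds $\delta\omega$ to $\mathbf P_{vu}$ in the second layer only. It changes the two-hop walks from $v$ through $u$ and leaves $\mathbf r_v$ unchanged.
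- An *indirect perturbation of type II* adds $\delta\omega$ to $\mathbf P_{wu}$ for some $w\in N(v)\setminus\{u\}$. It adds or removes the path $v$–$w$–$u$.

The perturbations analyzed in [8] are the first two, with $\omega=1/(d_a+1)$; see App. A.2. We include type II because it is the other natural meaning of a two-hop perturbation. Paths with more than two hops do not affect $\mathbf z_v$.

**Definition 2 (Change in heterophily).** The connection is *homophilous* if $y_u=y_v$ and *heterophilous* otherwise. A perturbation *increases heterophily* if it removes a homophilous connection or adds a heterophilous one. In the other two cases it *reduces heterophily*.

## 3 Relation between Heterophily & Attack Loss

### 3.1 Which Perturbations Increase the Attack Loss?

**Homophilous graphs: effective attacks increase heterophily.** We begin with the main theorem.

**Theorem 1.** *Assume the following setup.*

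- *The features $\mathbf x_w$ depend only on the class $y_w$.*
- *Every node has a fraction $h$ of its neighbors in its own class and a fraction $\frac{1-h}{k-1}$ in each other class.*
- *All nodes in a set $\mathcal D$, and all their neighbors, have degree $d\ge1$.*
- *$\mathbf W$ is trained on a subset of $\mathcal D$ that meets every class.*

*Consider unit perturbations of weight $\omega$, with target $v\in\mathcal D$ and a gambit of degree $d_a$. If $h\ge1/k$, then:*

1. *a perturbation increases $\mathcal L_{\mathrm{atk}}$ if and only if it increases heterophily;*
2. *a direct perturbation that increases $\mathcal L_{\mathrm{atk}}$ does so by strictly more than any indirect perturbation.*

The proof is in App. A.1. Theorem 1 of [8] follows by taking $\mathbf x_w=p\,\mathbf e_w+\frac{1-p}{k}\mathbf 1$ and $\omega=1/(d_a+1)$. Its further assumption that the gambit is classified correctly is not needed.

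**Intuition.** The gambit can send the target two messages: its features $\mathbf x_u$ and its aggregate $\mathbf r_u$. The trained weights turn each into a vote for the gambit's class. A direct connection carries both messages, while an indirect connection carries only one.

**Heterophilous graphs: the degrees decide.** When $h<1/k$, the aggregate $\mathbf r_u$ can vote against the gambit's class. Asking when this outweighs the other vote gives the thresholds of [8, Thm. 2].

**Theorem 2.** *Take the setup of Thm. 1 with any $h\in[0,1]$, and consider a direct perturbation.*

1. *If $d\le k-2$, the loss increases exactly when heterophily increases.*
2. *If $d>k-2$, put $d_1=\frac{(d+2)(k-1)}{d-k+2}$.*
   - *(a) If $d_a<d_1$, the loss increases exactly when heterophily increases.*
   - *(b) If $d_a\ge d_1$, then*
     $$h_1:=\frac{d_a(d-k+2)-(d+2)(k-1)}{k(d+1)d_a}<\frac1k,$$
     *and for $h<h_1$ the loss increases exactly when heterophily is reduced.*

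### 3.2 Reducing the Damage with a Larger Ego-Weight

The proof of [8, Thm. 3] compares single layers that give different weights to a node's own features. Our argument gives this comparison too.

**Theorem 3.** *Take the setup of Thm. 1 with $h>1/k$ and no isolated nodes. For $\alpha\in[0,1]$, replace the GNN by the trained layer $(\alpha\mathbf I+(1-\alpha)\mathbf D^{-1}\mathbf A)\mathbf{XW}$. Consider a heterophily-increasing perturbation that adds $\delta/d_a$ to entry $(v,u)$ of $\mathbf D^{-1}\mathbf A$. The resulting increase in $\mathcal L_{\mathrm{atk}}$ is strictly decreasing in $\alpha$.*

In particular, every $\alpha>1/(1+d_a)$ gives a smaller increase than $\alpha=1/(1+d_a)$, the value that represents the standard layer in [8].

## 4 Related Work

**Structural attacks and heterophily.** The three theorems, in their original setting, are due to Zhu et al. [8], whose stylized learning setup builds on [9]. Zügner et al. [10] used the linearized two-layer surrogate and distinguished direct from influencer attacks. Liu et al. [4] explain the preference for inter-class edges through two-class label propagation at one node. Fang et al. [2] study how degree and dissimilarity affect edge insertions in a one-layer network. These last two analyses concern a single aggregation step, where the comparison in Thm. 1(2) does not arise.

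**Aggregation as rescaling of the class signal.** Our first step, Eq. (1), is a known idea. It is the eigenvector property of an equitable partition [3, §9.3], and versions of it appear in analyses of graph convolution on block models [1, 5]. For two classes, Yan et al. [7] obtain the same degree-dependent factor in expectation. What we add is the elimination of $\mathbf W$ by averaging over classes, and the splitting of a direct perturbation's effect into two indirect ones.

## 5 Conclusion

In the model of [8], a unit perturbation shifts only the score of the gambit's class. The sign of this shift determines which attacks are effective, and its two summands show why direct attacks are stronger. Like the original results, ours concern exactly fitted linear networks with fixed normalization.

## References

[1] A. Baranwal, K. Fountoulakis, A. Jagannath. Graph convolution for semi-supervised classification: Improved linear separability and out-of-distribution generalization. ICML 2021.

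[2] J. Fang, H. Yang, H. Wen, J. Wu, Z. Zheng, C. K. Tse. Quantifying the noise of structural perturbations on graph adversarial attacks. arXiv:2504.20869.

[3] C. Godsil, G. Royle. *Algebraic Graph Theory*. Springer, 2001.

[4] Z. Liu, G. Wang, Y. Luo, S. Z. Li. What does the gradient tell when attacking the graph structure. arXiv:2208.12815.

[5] Y. Ma, X. Liu, N. Shah, J. Tang. Is homophily a necessity for graph neural networks? arXiv:2106.06134.

[6] H. Wu, C. Wang, Y. Tyshetskiy, A. Docherty, K. Lu, L. Zhu. Adversarial examples for graph data: Deep insights into attack and defense. IJCAI 2019.

[7] Y. Yan, M. Hashemi, K. Swersky, Y. Yang, D. Koutra. Two sides of the same coin: Heterophily and oversmoothing in graph convolutional neural networks. arXiv:2102.06462.

[8] J. Zhu, J. Jin, D. Loveland, M. T. Schaub, D. Koutra. How does heterophily impact the robustness of graph neural networks? Theoretical connections and practical implications. KDD 2022. arXiv:2106.07767.

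[9] J. Zhu, Y. Yan, L. Zhao, M. Heimann, L. Akoglu, D. Koutra. Beyond homophily in graph neural networks: Current limitations and effective designs. NeurIPS 2020.

[10] D. Zügner, A. Akbarnejad, S. Günnemann. Adversarial attacks on neural networks for graph data. KDD 2018.

## A Proofs and Discussions of Theorems

### A.1 Proofs

**Proof for Thm. 1.** We first find how the trained weights act on features, and then apply this to the perturbations.

**Averaging on clean data.** Let $\bar{\mathbf x}$ be the mean of the $k$ class feature vectors, and put $\eta=h-\frac{1-h}{k-1}=\frac{hk-1}{k-1}$. Among the neighbors of $w$, every class has share $\frac{1-h}{k-1}$, and the class $y_w$ has an extra share $\eta$. Their features therefore sum to $d_w(\eta\,\mathbf x_w+(1-\eta)\bar{\mathbf x})$. Including $w$ itself gives
$$\mathbf r_w=\lambda_w\mathbf x_w+(1-\lambda_w)\bar{\mathbf x},\qquad \lambda_w=\frac{1+d_w\eta}{1+d_w}.\tag{1}$$
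Let $\lambda$ be the value of $\lambda_w$ at degree $d$. For $t\in\mathcal D$, averaging (1) over $t$ and its neighbors gives $\lambda\mathbf r_t+(1-\lambda)\bar{\mathbf x}$. Hence
$$\mathbf z_t=\lambda^2\,\mathbf x_t\mathbf W+(1-\lambda^2)\,\bar{\mathbf x}\mathbf W.\tag{2}$$

Now average (2) over one training node from each class. The right side becomes $\bar{\mathbf x}\mathbf W$, and the left side is equivalent to $\mathbf 1/k\equiv\mathbf 0$. So $\bar{\mathbf x}\mathbf W\equiv\mathbf 0$, and (2) gives $\lambda^2\mathbf x_t\mathbf W\equiv\mathbf e_t$ at training nodes. In particular, $\lambda\ne0$. Every node $w$ shares its label and features with a training node, so by (1) and (2),
$$\mathbf x_w\mathbf W\equiv\frac{1}{\lambda^2}\mathbf e_w,\qquad \mathbf r_w\mathbf W\equiv\frac{\lambda_w}{\lambda^2}\mathbf e_w,\qquad \mathbf z_v\equiv\mathbf e_v.\tag{3}$$

**Scores under a perturbation.** Consider the row $(\mathbf P^2\mathbf X)_v=\sum_w\mathbf P_{vw}\mathbf r_w$.

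- Type I adds $\delta\omega\,\mathbf r_u$ to it.
- Type II adds $\delta\omega\,\mathbf x_u$ to one neighbor's $\mathbf r_w$, and so adds $\delta\omega\,\mathbf x_u/(d+1)$ to the row.
- A direct perturbation adds both terms. It changes the weight of the unaltered $\mathbf r_u$ by $\delta\omega$, and it adds $\delta\omega\,\mathbf x_u$ to $\mathbf r_v$, whose weight is $1/(d+1)$.

By (3), the perturbed scores are $\mathbf z'_v\equiv\mathbf e_v+\delta g\,\mathbf e_u$, where $g$ is respectively
$$g_{\mathrm I}=\frac{\omega\lambda_u}{\lambda^2},\qquad g_{\mathrm{II}}=\frac{\omega}{(d+1)\lambda^2},\qquad g_{\mathrm{dir}}=g_{\mathrm I}+g_{\mathrm{II}}.\tag{4}$$

**Validation of the statements.** Changing one coordinate of $\mathbf e_v$ increases the loss exactly when it lowers the true class or raises another class. The increase then equals the size of the change.

If $h\ge1/k$, then $\eta\ge0$, so $\lambda_u>0$ and all three values in (4) are positive. Thus the loss increases exactly when $\delta=-1$ and $y_u=y_v$, or when $\delta=1$ and $y_u\ne y_v$. This is statement 1. The increase equals $g$, and $g_{\mathrm I}+g_{\mathrm{II}}$ exceeds both of its summands. This is statement 2. ∎

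**Proof for Thm. 2.** The derivation of (4) did not use $h\ge1/k$. So the loss increases exactly with increasing heterophily when $g_{\mathrm{dir}}>0$, and exactly with reduced heterophily when $g_{\mathrm{dir}}<0$. The sign of $g_{\mathrm{dir}}$ is that of
$$\begin{aligned}S&=(k-1)(d+1)(d_a+1)\Big(\lambda_u+\frac1{d+1}\Big)\\&=\big[(d+2)(k-1)-d_a(d-k+2)\big]+k(d+1)d_a\,h.\end{aligned}$$
In cases 1 and 2(a) the square bracket is positive, so $S>0$. In case 2(b) we have $d_a>0$ and $S=k(d+1)d_a(h-h_1)$, which is negative for $h<h_1$. Finally, $S>0$ at $h=1/k$, because $\lambda_u>0$ there. Hence $h_1<1/k$. ∎

**Proof for Thm. 3.** By the count leading to (1), the layer aggregates $\mathbf x_w$ to $\kappa\mathbf x_w+(1-\kappa)\bar{\mathbf x}$, where $\kappa=\alpha+(1-\alpha)\eta$. Averaging over classes as before gives $\mathbf z_v\equiv\mathbf e_v$ and $\mathbf x_u\mathbf W\equiv\mathbf e_u/\kappa$. The loss therefore increases by $(1-\alpha)/(d_a\kappa)$. The numerator is nonnegative and strictly decreasing in $\alpha$. The denominator is positive and nondecreasing, since $0<\eta\le1$. ∎

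### A.2 Discussion of the Model

Nothing in this subsection is used in the proofs above.

**Agreement with the original model.** Take $\mathbf x_w=p\,\mathbf e_w+\frac{1-p}{k}\mathbf 1$ and $\omega=1/(d_a+1)$. In our notation, the weight matrix computed in [8] is
$$\mathbf W_*=\frac{1}{p\lambda^2}\Big(\mathbf I-\frac1k\mathbf 1^{\mathsf T}\mathbf 1\Big).$$
By (2), it is trained in our sense whenever it is defined.

Zhu et al. specify their perturbations by displaying the change in $(\mathbf P^2\mathbf X)_v$ in terms of quantities $S_2,T_2,S_5,T_5$. Substituting (1) recovers these quantities:

| Vector | Entry at class $y_u$ | Every other entry |
|---|---|---|
| $k(d+1)(d_a+1)\big(\mathbf r_u+\frac{\mathbf x_u}{d+1}\big)$ | $(d+2)(d_a+1)+pS=S_2$ | $(d+2)(d_a+1)-\frac{pS}{k-1}=\frac{T_2}{k-1}$ |
| $k(d_a+1)\,\mathbf r_u$ | $(d_a+1)(1+(k-1)p\lambda_u)=S_5$ | $(d_a+1)(1-p\lambda_u)=\frac{T_5}{k-1}$ |

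Their prefactors for these two vectors are $\frac{\delta}{k(d+1)(d_a+1)^2}$ and $\frac{\delta}{k(d_a+1)^2}$. Their changes are thus $\delta\omega(\mathbf r_u+\frac{\mathbf x_u}{d+1})$ and $\delta\omega\,\mathbf r_u$, exactly those of our direct and type I perturbations.

**Updating both endpoints.** Definition 1 changes one row of $\mathbf P$, as in [8]. Suppose instead that we flip an undirected edge of $\mathbf A$ and keep $\mathbf D$ fixed, so that $\omega=1/(d+1)$. Let $h\ge1/k$.

If we delete $\{v,u\}$, or flip $\{w,u\}$ with $w\in N(v)$ and $u\notin N(v)\cup\{v\}$, then $v$ gives weight zero to the new $\mathbf r_u$. So (4) applies unchanged.

If we insert $\{v,u\}$, then $\mathbf r_u$ also gains $\mathbf x_v/(d_a+1)$. This raises the true-class score of $v$ by a further $\omega/((d_a+1)\lambda^2)$. A homophilous insertion still lowers the loss, and a heterophilous insertion raises it by
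$$g_{\mathrm{dir}}-\frac{\omega}{(d_a+1)\lambda^2}=g_{\mathrm{II}}+\frac{\omega\,d_a\eta}{(d_a+1)\lambda^2}.$$
Both statements of Thm. 1 therefore hold among these edge flips, except that a direct insertion ties with an effective indirect flip when $d_a\eta=0$.

**Recomputing the normalization.** The assumption in [8] that the normalization stays fixed cannot be dropped. Take the Cartesian product of a 6-cycle and a triangle, with nodes $(i,j)\in\mathbb Z_6\times\mathbb Z_3$. Give $(i,j)$ the label $i\bmod3$ and one-hot features. The setup of Thm. 1 holds with $\mathcal D$ the whole node set and
$$k=3,\qquad d=4,\qquad h=\tfrac12,\qquad \lambda=\tfrac25.$$

Let $v=(0,0)$, $w=(1,0)$ and $u=(2,0)$, which have three different labels. Deleting $\{w,u\}$ removes a heterophilous edge and the heterophilous path $v$–$w$–$u$. If degrees are recomputed, $\mathbf r_w$ becomes $(5\mathbf r_w-\mathbf x_u)/4$. By (3),
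$$\mathbf z'_v=\mathbf z_v+\tfrac1{20}(\mathbf r_w-\mathbf x_u)\mathbf W\equiv\mathbf e_v+\tfrac18\mathbf e_w-\tfrac5{16}\mathbf e_u.$$
The loss increases by $1/8$, although heterophily was reduced.
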